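\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Maximal Concentration in Optimal Probability Density Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly a velocity field with Lipschitz constant $M$ can concentrate a probability density in time $T$. For the uniform initial density on the unit cube of $\R^d$, the largest value of $\|\rho_T\|_2^2$ is exactly $\bigl((2e^{MT}+e^{-2MT})/3\bigr)^d$. One time-independent field is optimal for every horizon, every $L^q$ norm and the entropy. The same constants are sharp on convex polytopes, on the torus, and on all bounded open sets with a no-slip condition. We characterize the case of equality, compute the value functional on an infinite-dimensional family of densities, and obtain sharp estimates for general initial densities. We also prove that the divergence of an admissible field is dominated in convex order by $M$ times a sum of $d$ random signs. Hence gathering a uniform swarm into a fixed fraction of its volume takes time of order $1/(M\sqrt d)$, whereas the standard lower bound has order $1/(Md)$. Finally, we find the exact $L^2$ distance that a density can travel under controls of vanishing amplitude.
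\end{abstract}

{\small\textbf{Keywords:} Continuity equation, Lipschitz control, Null Lagrangian, Optimal probability control, Value functional.}

\section{Introduction}

A large swarm of agents is often steered by one velocity field $u$ that all agents follow. If they move in $\Omega\subset\R^d$ according to $\dot x=u_t(x)$, then their density $\rho_t$ solves a continuity equation. Gaby and Ye \cite{GY} developed a maximum principle, a Hamilton--Jacobi--Bellman equation and a scalable algorithm for the resulting control problem
\begin{equation}\label{eq:problem}
\max_{u}\ \int_0^T R(\rho_t,u_t)\,dt+G(\rho_T)
\quad\text{s.t.}\quad
\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0,\quad \rho_0=p .
\end{equation}
In their framework densities are measured in $L^2$, and the only constraints on a control are
\begin{equation}\label{eq:constraint}
\Lip(u_t)\le M,\qquad u_t\cdot n=0\ \text{ on }\partial\Omega .
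\end{equation}
These two choices meet in the bound $|\nabla\cdot u_t|\le dM$, which gives
\begin{equation}\label{eq:gronwall}
\|\rho_T\|_2^2\le e^{dMT}\|p\|_2^2 .
\end{equation}
The factor $e^{dMT}$ appears throughout their analysis, and their experiments reach $d=100$.

This suggests a question. Suppose that a swarm fills a container of unit volume evenly. \emph{How large can an admissible control make $\|\rho_T\|_2$, and which control does it?} The quantity $\|\rho_T\|_2^2$ measures how often two agents are close to each other, so the answer is the worst congestion that \eqref{eq:constraint} permits.

The question is the case $R=0$, $G(\rho)=\|\rho\|_2^2$, $p\equiv1$ of \eqref{eq:problem}. The bound \eqref{eq:gronwall} is not attained, since a field that compresses one part of the container must dilate another. The best compromise could involve rotation, time dependence or fine spatial structure. The maximum principle does not decide the matter. Indeed, the zero control has a constant adjoint function and therefore satisfies it, although this control minimizes the reward.

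Our main result is that on $\Omega=(0,1)^d$ the \emph{tent field}
\begin{equation}\label{eq:tent}
\bar u(x)=-M\bigl(\min\{x_1,1-x_1\},\dots,\min\{x_d,1-x_d\}\bigr)
\end{equation}
is optimal. More generally, for every $q>1$,
\begin{equation}\label{eq:v}
\max_u\int_\Omega\rho_T^q\,dx=v_q(MT)^d,
\qquad
v_q(s):=\frac{q\,e^{(q-1)s}+(q-1)\,e^{-qs}}{2q-1}.
\end{equation}
For instance, let $q=2$, $d=100$ and $MT=0.1$. Then \eqref{eq:gronwall} gives about $22026$, while the true maximum is about $2.62$.

We prove \eqref{eq:v} in Section \ref{sec:uniform} and treat non-uniform initial densities in Section \ref{sec:value}. In Section \ref{sec:div} we find the extremal distribution of $\nabla\cdot u$ and the minimal time needed to gather a swarm in high dimension. Section \ref{sec:small} concerns controls of small amplitude on arbitrary domains, with consequences for existence and numerical analysis.

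The contribution has two parts. (i) We solve a nonlinear density control problem with an active Lipschitz constraint in closed form, in every dimension and for every horizon. Coupling the coordinates turns out to give no advantage. (ii) We give a certificate of global optimality, namely the Jacobian determinant of a weighted time average of the flow.

\section{Related Work}

Lipschitz feedback fields are a standard control class in mean-field control. Mean-field limits are studied in \cite{FS}, maximum principles in \cite{BR,GY}, and controllability in \cite{DMR}.

The growth of $L^q$ norms is classically estimated through $\|\nabla\cdot u_t\|_\infty$, as in \eqref{eq:gronwall}; see \cite{DL}. In \cite{RZ}, the size of a control is bounded from below by the entropy gap between the initial and final densities. Under \eqref{eq:constraint}, the pointwise bound on the divergence allows an entropy gain of $dMT$. We show that the exact value from the uniform density is $d(MT-1+e^{-MT})$, which is quadratic for small $MT$. Other obstructions to transport by maps with controlled derivatives are given in \cite{VNCR,TLEB}. It is known that small oscillating fields can prevent strong convergence of densities; see, e.g., \cite{Seis}. Section \ref{sec:small} gives the exact size of this effect.

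The results closest in form to \eqref{eq:v} concern maps of bounded distortion. They include Astala's area distortion theorem \cite{Ast}, the sharp planar moment bounds under identity boundary values in \cite{AIPS}, and their extension to all dimensions in the preprint \cite{HKL}. There the constraint is on the dilatation of a single map, and the model extremals are radial. Here the constraint is on a time-dependent velocity, and the model extremal is a product.

Our tools are classical. The determinant is a null Lagrangian \cite{Ball}, and we prove the version we need by Milnor's polynomial argument \cite{Mil}. Bounding an integrand by a null Lagrangian is the idea of the translation method for composites \cite{Milton}. Reading a determinant as a probability generating function, as in Section \ref{sec:div}, is familiar from determinantal processes \cite{HKPV}. To our knowledge, the sharp bounds below and the time-averaged certificate are new.

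\section{Theory of Maximal Concentration}

We write $|\cdot|$ for the Euclidean norm, the volume of a set and the total mass of a measure. The Jacobian matrix of $w$ is $\nabla w$, and the singular values of a matrix $A$ are $\sigma_1(A)\ge\dots\ge\sigma_d(A)$. The entropy of a density is $\Ent(p)=\int p\log p\,dx$. We define $v_q$ by \eqref{eq:v} for all real $q$, with $v_{1/2}(s)=(1+s/2)e^{-s/2}$ by continuity. Note that $v_q=v_{1-q}$.

\begin{assumption}\label{as:domain}
We have $|\Omega|=1$, and $\Omega$ and the linear space $W$ are of one of the following types.
\begin{enumerate}
\item[(a)] $\Omega$ is the interior of a convex polytope, and $W$ consists of the Lipschitz fields on $\bar\Omega$ that are tangent to each facet.
\item[(b)] $\Omega$ is a bounded open set, and $W$ consists of the Lipschitz fields on $\bar\Omega$ that vanish on $\partial\Omega$.
\item[(c)] $\Omega=\R^d/\mathbb Z^d$, and $W$ consists of the periodic Lipschitz fields on $\R^d$.
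\end{enumerate}
\end{assumption}

This assumption holds throughout the section. Type (a) is the constraint \eqref{eq:constraint} on a polytope, and ``the cube'' means $(0,1)^d$ with this constraint. The normalization $|\Omega|=1$ is harmless, because a dilation of space does not change Lipschitz constants of velocity fields.

Let $U=\{w\in W:\Lip(w)\le M\}$, and let $U_T$ be the set of bounded Borel controls with $u_t\in U$ for all $t\in[0,T]$. We write $X_t$ for the flow of $u$, lifted to $\R^d$ in type (c).

\begin{lemma}\label{lem:flow}
Let $w\in W$, $c\in\R$ and $u\in U_T$.
\begin{enumerate}
\item[(i)] $\int_\Omega\det(cI+\nabla w)\,dx=c^d$.
\item[(ii)] $X_t$ maps $\Omega$ onto itself, and $X_t-\id\in W$.
\item[(iii)] For almost every $x$, the matrix $Y_t=\nabla X_t(x)$ exists for all $t$ and solves $\dot Y_t=\nabla u_t(X_t(x))Y_t$. In particular,
\begin{equation}\label{eq:path}
Y_0=I,\qquad |Y_t\xi|\le e^{M|t-s|}|Y_s\xi|\quad\text{for all }s,t\in[0,T],\ \xi\in\R^d .
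\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Extend each field to $\R^d$ with the same Lipschitz constant. In type (b) extend by zero, and in type (a) compose with the nearest point projection $\pi$ onto $\bar\Omega$. Then $X_t$ is a bi-Lipschitz homeomorphism of $\R^d$. For small $|s|$ so is $\id+sw$, and its Jacobian determinant is positive. In types (b) and (c) both maps clearly send $\Omega$ onto itself, and (ii) holds.

In type (a), let $\ell_k$ be the affine function that gives the distance from a point of $\bar\Omega$ to the hyperplane of the facet $F_k$. There is $C$ with $\dist(\cdot,F_k)\le C\ell_k$ on $\bar\Omega$, since by convexity it suffices to check this at the vertices. Also, $x-\pi x$ is a combination of normals of facets containing $\pi x$. Hence
\[
|\nabla\ell_k\cdot w|\le C\,\Lip(w)\,\ell_k\ \text{ on }\bar\Omega,
\qquad (x-\pi x)\cdot w(x)=0\ \text{ on }\R^d .
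\]
By the first relation, $\id+sw$ maps $\bar\Omega$ into itself for small $|s|$. By the second, it maps the complement into itself. So it preserves $\Omega$. Now apply the two relations to $u_t$. The second shows that $\dist(X_t(x),\bar\Omega)$ is constant in $t$. The first and Gr\"onwall's inequality show that $X_t(F_k)\subset F_k$. This proves (ii).

In all three types, a change of variables gives $\int_\Omega\det(I+s\nabla w)\,dx=1$ for small $|s|$. The left side is a polynomial in $s$, so the identity holds for all $s$. This gives (i) for $c\ne0$, and for $c=0$ by continuity.

For (iii), note that $\Lip(X_t-X_s)\le Me^{MT}|t-s|$. Thus differentiability at $x$ for all rational times, which holds almost everywhere, implies it for all times. Since $X_t^{-1}$ preserves null sets, Fubini's theorem shows that for almost every $x$ the field $u_t$ is differentiable at $X_t(x)$ for almost every $t$. We may therefore differentiate $X_t(x)=x+\int_0^tu_s(X_s(x))\,ds$ by dominated convergence.
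\end{proof}

Put $J_t=\det Y_t\in[e^{-dMt},e^{dMt}]$. The solution of the continuity equation satisfies $\rho_t(X_t)J_t=p$, so
\begin{equation}\label{eq:lagr}
\int_\Omega\rho_T^q\,dx=\int_\Omega p^qJ_T^{1-q}\,dx,
\qquad
\Ent(\rho_T)=\Ent(p)-\int_\Omega p\log J_T\,dx .
\end{equation}
A rescaling of time replaces $(M,T)$ by $(1,MT)$. \emph{We take $M=1$ in all remaining lemmas and proofs.}

\subsection{Optimal Control of the Uniform Density}\label{sec:uniform}

We first compute the flow of \eqref{eq:tent}. Each coordinate solves $\dot z=-\min\{z,1-z\}$. A point $x\in(0,1)$ reaches $(0,\frac12]$ at time $\tau(x)=\max\{0,-\log(2-2x)\}$. Lengths near it grow at unit rate until then, and shrink at unit rate afterwards. Thus the derivative of the one-dimensional flow is
\begin{equation}\label{eq:j}
j_t(x)=\min\{e^t,e^{2\tau(x)-t}\},
\end{equation}
and the tent field has Jacobian $\bar J_t(x)=\prod_ij_t(x_i)$. Under Lebesgue measure, $\tau$ has an atom of mass $\frac12$ at $0$ and density $\frac12e^{-\tau}$ on $(0,\infty)$. Therefore
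\begin{equation}\label{eq:moment}
\int_0^1j_t^q\,dx=\tfrac12e^{-qt}+\tfrac12\int_0^te^{q(2\tau-t)-\tau}\,d\tau+\tfrac12e^{(q-1)t}=v_q(t).
\end{equation}
Differentiating at $q=0$ gives $-\int_0^1\log j_t\,dx=t-1+e^{-t}$.

Small copies of this flow fit into any domain.

\begin{lemma}\label{lem:local}
On any open set $\Omega\subset\R^d$ there are time-independent, compactly supported, $1$-Lipschitz fields $u^n$, tending to zero uniformly, whose Jacobians satisfy
\[
F(J^n_T)\to\int_{(0,1)^d}F(\bar J_T)\,dx\quad\text{weakly-$*$ in }L^\infty(\Omega)
\]
for every continuous $F:(0,\infty)\to\R$.
\end{lemma}

\begin{proof}
Extend the $i$th component of $\bar u$ to an odd $2$-periodic function of $x_i$. The extended field is $1$-Lipschitz, and its Jacobian $\bar J_t$ is even and $2$-periodic in each variable. Choose cutoffs $0\le\zeta_n\le1$ with compact support in $\Omega$ and $\Lip(\zeta_n)\le\sqrt n$, such that on each compact subset of $\Omega$ we have $\zeta_n=1$ for large $n$. Set
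\[
u^n(x)=c_n\zeta_n(x)\,\bar u(nx)/n,\qquad c_n=(1+\|\bar u\|_\infty/\sqrt n)^{-1}.
\]
Then $\Lip(u^n)\le1$. On each compact set, $J^n_T(x)=\bar J_{c_nT}(nx)$ for large $n$. Since $\bar J_{c_nT}\to\bar J_T$ uniformly and the functions $F(J^n_T)$ are uniformly bounded, periodic averaging gives the claim.
\end{proof}

We turn to the upper bound. By \eqref{eq:path}, a unit vector that has length $\lambda$ at time $T$ has length at most $\min\{e^t,e^{T-t}\lambda\}$ at time $t$. The tent flow attains this bound in each coordinate direction at all times. This leads to the next definition.

\begin{definition}[Averaged stretch]
For $\lambda\in\Lambda:=[e^{-T},e^T]$ and a finite measure $\nu\ge0$ on $[0,T]$, define
\[
m_t(\lambda)=\min\{e^t,e^{T-t}\lambda\},\qquad \psi_\nu(\lambda)=\int m_t(\lambda)\,\nu(dt).
\]
\end{definition}

We have $m_0\equiv1$, and $j_t=m_t(j_T)$ by \eqref{eq:j}. Since $\int_0^1j_t\,dx=1$, it follows that
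\begin{equation}\label{eq:mass}
\int_0^1\psi_\nu(j_T)\,dx=|\nu| .
\end{equation}
The corresponding average for an arbitrary control is the matrix field
\begin{equation}\label{eq:B}
B:=\int Y_t\,\nu(dt)=|\nu|I+\nabla w,\qquad w=\int(X_t-\id)\,\nu(dt)\in W .
\end{equation}
The next lemma shows that, up to additive constants, the functions $\psi_\nu$ include all concave nondecreasing Lipschitz functions on $\Lambda$.

\begin{lemma}\label{lem:rep}
Let $k:\Lambda\to[0,\infty)$ be nonincreasing. There is a finite measure $\nu\ge0$ on $[0,T]$ such that $\psi_\nu'=k$ almost everywhere and $\psi_\nu(e^{-T})\le e^{-T}k(e^{-T})$. If $k$ is strictly decreasing, then $\nu$ has support $[0,T]$.
\end{lemma}

\begin{proof}
Replace $k$ by its right-continuous version, and define $\nu$ on $(0,T]$ by
\[
\int_{(t,T]}e^{T-s}\,\nu(ds)=k(e^{2t-T}),\qquad 0\le t<T .
\]
The derivative $m_s'(\lambda)$ equals $e^{T-s}$ for $\lambda<e^{2s-T}$ and vanishes for larger $\lambda$. Hence $\psi_\nu'=k$ almost everywhere. Moreover, $\psi_\nu(e^{-T})=\int e^{-s}\,\nu(ds)=e^{-T}k(e^{-T})$. The statement on the support is clear from the definition of $\nu$.
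\end{proof}

The key step compares $B$ with the scalar averages $\psi_\nu$. The matrices $Y_t$ need not be symmetric and need not commute. We use three standard inequalities \cite[Sections 3.3--3.4]{HJ}. If $N_k(A)=\sum_{i\le k}\sigma_i(A)$ and the eigenvalues $\mu_i(A)$ are listed by decreasing modulus, then
\begin{equation}\label{eq:HJ}
\sum_{i\le k}|\mu_i(A)|\le N_k(A),\quad
N_k(A+A')\le N_k(A)+N_k(A'),\quad
N_k(AA')\le\sum_{i\le k}\sigma_i(A)\sigma_i(A').
\end{equation}

\begin{lemma}\label{lem:matrix}
Let $(Y_t)$ be a continuous path of real matrices satisfying \eqref{eq:path}. Let $\sigma_i=\sigma_i(Y_T)$, and let $e_1,\dots,e_d$ be corresponding orthonormal right singular vectors. Let $\nu\ge0$ be a finite measure on $[0,T]$ and $B=\int Y_t\,\nu(dt)$.
\begin{enumerate}
\item[(i)] $\det B\le\prod_i\psi_\nu(\sigma_i)$.
\item[(ii)] If $D$ is symmetric with eigenvalues $\beta_1\le\dots\le\beta_d$ and $\beta_1>\psi_\nu(e^T)$, then
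\[
\det(D-B)\ge\prod_i\bigl(\beta_i-\psi_\nu(\sigma_i)\bigr).
\]
\item[(iii)] Suppose that $\nu$ has support $[0,T]$. Then equality in (i), and likewise equality in (ii) with $D=\beta I$, holds if and only if $Y_te_i=m_t(\sigma_i)e_i$ for all $t$ and $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:path} we have $\sigma_i\in\Lambda$, $|Y_t\xi|\le e^t|\xi|$ and $|Y_t\xi|\le e^{T-t}|Y_T\xi|$. With the min-max formula for singular values, this gives
\begin{equation}\label{eq:env}
|Y_te_i|\le m_t(\sigma_i),\qquad \sigma_i(Y_t)\le m_t(\sigma_i).
\end{equation}
Thus $|Be_i|\le\psi_\nu(\sigma_i)$, and (i) follows from Hadamard's inequality.

For (ii), let $\mu_i=\mu_i(D^{-1}B)$ and $b_i=\psi_\nu(\sigma_i)/\beta_i\in[0,1)$. By \eqref{eq:HJ} and \eqref{eq:env}, for every $k$,
\begin{equation}\label{eq:major}
\sum_{i\le k}|\mu_i|\le\int N_k(D^{-1}Y_t)\,\nu(dt)
\le\int\sum_{i\le k}\frac{\sigma_i(Y_t)}{\beta_i}\,\nu(dt)\le\sum_{i\le k}b_i .
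\end{equation}
In particular all $|\mu_i|<1$, so $\det(I-D^{-1}B)>0$. The numbers $(1-|\mu_i|)^{-1}$ are nonincreasing in $i$ and at least $1$. Concavity of the logarithm, summation by parts and \eqref{eq:major} give
\begin{equation}\label{eq:abel}
\sum_i\log\frac{1-|\mu_i|}{1-b_i}\ge\sum_i\frac{b_i-|\mu_i|}{1-|\mu_i|}\ge\sum_i\bigl(b_i-|\mu_i|\bigr)\ge0 .
\end{equation}
Therefore
\[
\det(I-D^{-1}B)=\prod_i|1-\mu_i|\ge\prod_i(1-|\mu_i|)\ge\prod_i(1-b_i).
\]
Multiplying by $\det D$ proves (ii).

The condition in (iii) clearly gives equality in both cases. Conversely, equality in (i) forces $|Be_i|=\psi_\nu(\sigma_i)$. With $f_i=Be_i/|Be_i|$ this reads
\[
\int\bigl(m_t(\sigma_i)-f_i\cdot Y_te_i\bigr)\,\nu(dt)=0 .
\]
The integrand is continuous and nonnegative, so it vanishes identically. By \eqref{eq:env} we get $Y_te_i=m_t(\sigma_i)f_i$ for all $t$, and $t=0$ gives $f_i=e_i$.

Equality in (ii) forces $\mu_i=|\mu_i|$ for all $i$ and, by \eqref{eq:abel}, $\sum_i\mu_i=\sum_ib_i$. For $D=\beta I$ this says that $\tr B=\sum_i\psi_\nu(\sigma_i)$, or
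\[
\sum_i\int\bigl(m_t(\sigma_i)-e_i\cdot Y_te_i\bigr)\,\nu(dt)=0 .
\]
We conclude as before.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Maximal concentration]\label{thm:main}
Let $p\equiv1$ and $u\in U_T$. Then
\begin{align}
\int_\Omega\rho_T^q\,dx&\le v_q(MT)^d &&\text{if }q>1\text{ or }q<0,\label{eq:upper}\\
\int_\Omega\rho_T^q\,dx&\ge v_q(MT)^d &&\text{if }0<q<1,\label{eq:lower}\\
\Ent(\rho_T)&\le d\,(MT-1+e^{-MT}).\label{eq:entropy}
\end{align}
The constants are sharp for every domain in Assumption \ref{as:domain}. On the cube, the tent field gives equality in all three bounds.

For $q>0$ with $q\ne1$, equality holds if and only if for almost every $x$ there are an orthonormal basis $(e_i)$ and times $\tau_i\in[0,T]$ such that
\begin{equation}\label{eq:bang}
\nabla X_t(x)\,e_i=e^{M\min\{t,\,2\tau_i-t\}}\,e_i\qquad\text{for all }t\in[0,T]\text{ and all }i .
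\end{equation}
\end{theorem}

\begin{proof}
Let $q>1$. Lemma \ref{lem:rep} with $k(\lambda)=(q-1)\lambda^{-q}$ gives a measure $\nu$ with full support and a constant $\beta$ such that $\lambda^{1-q}=\beta-\psi_\nu(\lambda)$ on $\Lambda$. In particular $\beta>\psi_\nu(e^T)$. By Lemma \ref{lem:matrix}(ii),
\begin{equation}\label{eq:cert}
J_T^{1-q}=\prod_i\bigl(\beta-\psi_\nu(\sigma_i)\bigr)\le\det(\beta I-B)\qquad\text{almost everywhere.}
\end{equation}
By \eqref{eq:B} and Lemma \ref{lem:flow}(i), the right side has integral $(\beta-|\nu|)^d$ for every control. By \eqref{eq:mass} and \eqref{eq:moment},
\[
\beta-|\nu|=\int_0^1j_T^{1-q}\,dx=v_{1-q}(T)=v_q(T).
\]
With \eqref{eq:lagr}, this proves \eqref{eq:upper} for $q>1$. Subtracting $1$ from both sides, dividing by $q-1$ and letting $q\downarrow1$ gives \eqref{eq:entropy}.

Let $0<q<1$, and apply Lemma \ref{lem:rep} with $k(\lambda)=(1-q)\lambda^{-q}$. The difference $\lambda^{1-q}-\psi_\nu(\lambda)$ is constant, and its value at $e^{-T}$ is positive. Since $m_0\equiv1$, we can add an atom at $t=0$ to $\nu$ so that $\psi_\nu(\lambda)=\lambda^{1-q}$. Lemma \ref{lem:matrix}(i) gives $J_T^{1-q}\ge\det B$. The right side has integral $|\nu|^d=v_q(T)^d$, which proves \eqref{eq:lower}.

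Let $q<0$. The reversed control $-u_{T-t}$ is admissible. Its flow at time $T$ is $X_T^{-1}$, which carries the uniform density to $J_T$. The bound already proved, with exponent $1-q>1$, gives $\int\rho_T^q\,dx=\int J_T^{1-q}\,dx\le v_q(T)^d$.

Equality for the tent field follows from \eqref{eq:moment}. Sharpness on other domains follows from Lemma \ref{lem:local} and \eqref{eq:lagr}; on the torus we apply the lemma in $(0,1)^d$. Finally, for $q>0$ with $q\ne1$, equality holds exactly when the pointwise inequality used above is an equality almost everywhere. By Lemma \ref{lem:matrix}(iii) this is \eqref{eq:bang}, with $\sigma_i=e^{2\tau_i-T}$.
\end{proof}

Condition \eqref{eq:bang} does not involve $q$, so a control that is optimal for one positive exponent $q\ne1$ is optimal for all of them. It also shows that every optimal control is bang-bang: almost everywhere, $\nabla u_t$ is symmetric with eigenvalues $\pm M$. Along a trajectory the eigenvectors are fixed, and each eigenvalue switches at most once, from $M$ to $-M$.

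The next example shows that slip along a curved boundary cannot be allowed in general.

\begin{example}\label{ex:curved}
Let $d\ge2$ and $\eta(x)=\sqrt{1+\delta^2}-\sqrt{x^2+\delta^2}$. Consider the convex domain and the field
\[
\Omega=\{(x,y)\in(-1,1)\times\R^{d-1}:|y|<\delta^2\eta(x)\},\qquad w(x,y)=\bigl(\eta(x),\eta'(x)y\bigr).
\]
The flow conserves $|y|/\eta(x)$, so $w$ is tangent to the boundary. Since $0\le\eta\le1$, $|\eta'|\le1$ and $|\eta''|\le1/\delta$, we have $\Lip(w)\le1+\delta$. Also $\nabla\cdot w=d\,\eta'(x)$, so the mean of $(\nabla\cdot w)^2$ over $\Omega$ tends to $d^2$ as $\delta\to0$. After dilating to unit volume, we have as $T\to0$
\[
\|\rho_T\|_2^2=1+T^2\int_\Omega(\nabla\cdot w)^2+o(T^2),\qquad v_2(MT)^d=1+dM^2T^2+o(T^2).
\]
Thus \eqref{eq:upper} fails on this domain with $M=1+\delta$, for small $\delta$ and then small $T$.
\end{example}

\subsection{Value Functional and General Initial Densities}\label{sec:value}

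Fix $q>1$. As in \cite{GY}, the value functional $V(p,t)$ is the supremum of $\int\rho_T^q\,dx$ over admissible controls on $[t,T]$, subject to $\rho_t=p$. Allowing the constant $\beta$ in \eqref{eq:cert} to depend on position lets us compute $V$ on an infinite-dimensional family.

\begin{theorem}[Value functional]\label{thm:value}
Let $\Omega$ be the cube, let $f\in L^q(0,1)$ be a nonincreasing probability density, and let $p(x)=\prod_if(x_i)$. Then the tent field is optimal, and
\[
V(p,t)=\Bigl(\int_0^1f(x)^q\,j_{M(T-t)}(x)^{1-q}\,dx\Bigr)^d .
\]
\end{theorem}

\begin{proof}
We may take $t=0$. By \eqref{eq:lagr} the tent field gives the stated value. With $g=f^q$ and $r=q-1$, it remains to prove
\begin{equation}\label{eq:weighted}
\int_\Omega J_T^{-r}\prod_ig(x_i)\,dx\le\Bigl(\int_0^1g\,j_T^{-r}\,dx\Bigr)^d .
\end{equation}
Approximating $g$ by $\min\{g,n\}+1/n$, we may assume that it is bounded and positive.

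The function $j_T$ is nondecreasing on $(0,1)$ and maps $[\frac12,1-\frac12e^{-T}]$ bijectively onto $\Lambda$. Let $\chi$ be the inverse of this bijection. By Lemma \ref{lem:rep} there is $\nu$ with $\psi_\nu'(\lambda)=r\,g(\chi(\lambda))\lambda^{-r-1}$ almost everywhere. For fixed $x\in(0,1)$, the function $\lambda\mapsto g(x)\lambda^{-r}+\psi_\nu(\lambda)$ has derivative
\[
r\lambda^{-r-1}\bigl(g(\chi(\lambda))-g(x)\bigr).
\]
This is nonnegative for $\lambda<j_T(x)$ and nonpositive for $\lambda>j_T(x)$. So the maximum $\beta(x)$ of the function over $\Lambda$ is attained at $j_T(x)$. In particular,
\[
\beta(x)-\psi_\nu(\lambda)\ge g(x)\lambda^{-r}>0\qquad\text{for all }x\in(0,1),\ \lambda\in\Lambda .
\]
Let $D(x)=\operatorname{diag}(\beta(x_1),\dots,\beta(x_d))$. Whatever the order of its entries, Lemma \ref{lem:matrix}(ii) gives
\[
\det(D-B)\ge J_T^{-r}\prod_ig(x_i).
\]
Put $\bar\beta=\int_0^1\beta\,dx$. Then $D=\bar\beta I+\nabla w$, where $w_i(x)=\int_0^{x_i}(\beta(s)-\bar\beta)\,ds$ defines a field in $W$. By \eqref{eq:B} and Lemma \ref{lem:flow}(i), the integral of $\det(D-B)$ is $(\bar\beta-|\nu|)^d$. By \eqref{eq:mass}, $\bar\beta-|\nu|=\int_0^1g\,j_T^{-r}\,dx$. This proves \eqref{eq:weighted}.
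\end{proof}

For initial densities with no structure, we obtain sharp estimates between two Lebesgue spaces.

\begin{theorem}[General initial densities]\label{thm:general}
Let $1<q_1<q_0<\infty$ and $q=q_1(q_0-1)/(q_0-q_1)$. For every probability density $p$, every $u\in U_T$ and every $r>0$,
\begin{align}
\|\rho_T\|_{q_1}&\le v_q(MT)^{d(1/q_1-1/q_0)}\,\|p\|_{q_0},\label{eq:norm}\\
\Ent(\rho_T)&\le\Bigl(1+\frac1r\Bigr)\Ent(p)+\frac dr\log v_{1+r}(MT).\label{eq:entgen}
\end{align}
On the cube, each inequality is an equality for the tent field and a suitable bounded $p$.
\end{theorem}

\begin{proof}
Let $1/c=1/q_1-1/q_0$, so that $c(1/q_1-1)=1-q$. By \eqref{eq:lagr} and H\"older's inequality,
\[
\|\rho_T\|_{q_1}=\|pJ_T^{1/q_1-1}\|_{q_1}\le\|p\|_{q_0}\Bigl(\int_\Omega J_T^{1-q}\,dx\Bigr)^{1/c}.
\]
By Jensen's inequality, $-r\int p\log J_T\,dx\le\Ent(p)+\log\int J_T^{-r}\,dx$. Both bounds now follow from Theorem \ref{thm:main} and \eqref{eq:lagr}. For the tent field, equality holds when $p$ is proportional to $\bar J_T^{(1-q)/q_0}$ and to $\bar J_T^{-r}$, respectively.
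\end{proof}

As $q_0\downarrow q_1$, the constant in \eqref{eq:norm} tends to $e^{dMT(1-1/q_1)}$. The classical estimate \eqref{eq:gronwall} is therefore an endpoint of this family.

\subsection{Distribution of the Divergence and Gathering Time}\label{sec:div}

We next replace the pointwise bound $|\nabla\cdot w|\le dM$ by a sharp bound on the distribution of the divergence. Let $S_d$ be a sum of $d$ independent uniform random signs.

\begin{theorem}[Extremal divergence]\label{thm:div}
For every $w\in U$ and every convex $F:\R\to\R$,
\[
\int_\Omega F(\nabla\cdot w)\,dx\le\E\,F(MS_d).
\]
On the cube, equality holds for the tent field.
\end{theorem}

\begin{proof}
For a real matrix $A$ with $\sigma_1(A)\le1$, consider the polynomial
\[
Q_A(z)=\det\Bigl(\frac{I-A}2+z\,\frac{I+A}2\Bigr)=\sum_{k=0}^dc_k(A)z^k .
\]
A real eigenvalue $\mu$ of $A$, and a pair $\mu,\bar\mu$ of non-real eigenvalues, contribute the respective factors
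\[
\tfrac12\bigl(1-\mu+(1+\mu)z\bigr),\qquad
\tfrac14\bigl(|1-\mu|^2+2(1-|\mu|^2)z+|1+\mu|^2z^2\bigr).
\]
Since $|\mu|\le1$, all $c_k(A)$ are nonnegative. Moreover $Q_A(1)=1$ and $Q_A'(1)=(d+\tr A)/2$. Thus the $c_k(A)$ are probabilities with $\sum_kc_k(A)(2k-d)=\tr A$, and Jensen's inequality gives
\[
F(\tr A)\le\sum_kc_k(A)F(2k-d).
\]
Take $A=\nabla w(x)$ and integrate. Lemma \ref{lem:flow}(i) gives $\int_\Omega Q_{\nabla w}(z)\,dx=((1+z)/2)^d$ for real $z$, so $\int_\Omega c_k(\nabla w)\,dx=2^{-d}\binom dk$. This proves the bound. The divergence of the tent field has the law of $S_d$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:div} together solve a minimal time problem in high dimension.

\begin{definition}[Gathering time]
Let $\Omega$ be the cube and $p\equiv1$. For $0<a<\theta<1$, let $\mathcal T_d(a,\theta)$ be the infimum of all $T$ for which there are $u\in U_T$ and a Borel set $E$ with $|E|\le a$ and $\int_E\rho_T\,dx\ge\theta$.
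\end{definition}

\begin{theorem}[Gathering time]\label{thm:time}
Let $\Phi$ be the standard normal distribution function. Fix $0<a<\theta<1$ and $h>0$. As $d\to\infty$,
\begin{enumerate}
\item[(i)] $M\sqrt d\;\mathcal T_d(a,\theta)\to\Phi^{-1}(\theta)-\Phi^{-1}(a)$;
\item[(ii)] $M\,\mathcal T_d(e^{-hd},\theta)\to s$, where $s>0$ solves $s-1+e^{-s}=h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $u$ and $E$ as in the definition, put $E_t=X_t(X_T^{-1}E)$ and $y(t)=|E_t|\in(0,1)$. Then $y(0)\ge\theta$ and $y(T)\le a$. By Lemma \ref{lem:flow}(iii), $\dot y=\int_{E_t}\nabla\cdot u_t\,dx$ for almost every $t$. For every real $\kappa$, Theorem \ref{thm:div} gives
\[
-\dot y\le\kappa\sqrt d\,y+\int_\Omega(-\nabla\cdot u_t-\kappa\sqrt d)_+\,dx
\le\sqrt d\,\Bigl(\kappa y+\E(S_d/\sqrt d-\kappa)_+\Bigr).
\]
Let $\epsilon_d$ be the $L^1$ distance between $\Phi$ and the distribution function of $S_d/\sqrt d$. It tends to zero by the central limit theorem and Chebyshev's inequality. The last expectation is at most $\Phi'(\kappa)-\kappa\Phi(-\kappa)+\epsilon_d$. The choice $\kappa=-\Phi^{-1}(y)$ gives $-\dot y\le\sqrt d\,(\Phi'(\Phi^{-1}(y))+\epsilon_d)$. Hence
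\[
\sqrt d\,T\ge\int_a^\theta\frac{dy}{\Phi'(\Phi^{-1}(y))+\epsilon_d}\longrightarrow\Phi^{-1}(\theta)-\Phi^{-1}(a).
\]
For the converse, use the tent field with $T=c/\sqrt d$ and
\[
E=\Bigl\{x:\sum_i\operatorname{sign}(\tfrac12-x_i)\ge-\kappa\sqrt d\Bigr\}.
\]
The signs are independent with mean $0$ under Lebesgue measure, and independent with mean $1-e^{-T}$ under $\rho_T$. So $|E|\to\Phi(\kappa)$ and $\int_E\rho_T\,dx\to\Phi(\kappa+c)$. Any $\kappa<\Phi^{-1}(a)$ and $c>\Phi^{-1}(\theta)-\kappa$ therefore work for large $d$.

(ii) Suppose that $\mathcal T_d(e^{-hd},\theta)<T$ for infinitely many $d$. For $q>1$ the function $v_q$ is increasing, so H\"older's inequality and \eqref{eq:upper} give $\theta^q\le v_q(T)^de^{-(q-1)hd}$ for these $d$. Hence $\log v_q(T)\ge(q-1)h$. Dividing by $q-1$ and letting $q\downarrow1$ yields $T-1+e^{-T}\ge h$.

Conversely, suppose that $T-1+e^{-T}>h$. By the law of large numbers, the set $A=\{\bar J_T\le e^{-hd}\}$ has $|A|\to1$. Its image $E$ under the tent flow has $|E|\le e^{-hd}$ and carries mass $|A|$.
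\end{proof}

For comparison, the pointwise bound on the divergence gives only $\mathcal T_d(a,\theta)\ge\log(\theta/a)/(Md)$. This has the wrong order in (i) and the wrong constant in (ii).

\section{Controls of Small Amplitude}\label{sec:small}

We now drop Assumption \ref{as:domain}. Let $\Omega$ be any open subset of $\R^d$, possibly $\R^d$ itself. Let $U_T^\delta$ be the set of Borel controls with $\Lip(u_t)\le M$ and $|u|\le\delta$ whose flows map $\Omega$ onto itself. Lemma \ref{lem:flow}(iii) and \eqref{eq:lagr} hold for these controls with the same proofs. Such a control moves each agent by at most $\delta T$, so its effect in every Wasserstein distance vanishes with $\delta$. Its effect in $L^2$ need not vanish.

\begin{theorem}[Reach of vanishing controls]\label{thm:small}
For every probability density $p\in L^2(\Omega)$,
\[
\lim_{\delta\downarrow0}\ \sup_{u\in U_T^\delta}\|\rho_T-p\|_2^2=\bigl(v_2(MT)^d-1\bigr)\|p\|_2^2 .
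\]
The limit is approached by time-independent controls with compact support.
\end{theorem}

\begin{proof}
Let $u^n\in U_T^{\delta_n}$ with $\delta_n\to0$. The densities $\rho^n_T$ are bounded in $L^2$, and the flows tend to the identity uniformly. Hence $\rho_T^n\to p$ weakly in $L^2$, and \eqref{eq:lagr} gives
\begin{equation}\label{eq:defect}
\|\rho^n_T-p\|_2^2=\int_\Omega\frac{p^2}{J^n_T}\,dx-\|p\|_2^2+o(1).
\end{equation}
For the fields of Lemma \ref{lem:local}, $1/J_T^n$ tends weakly-$*$ to $v_2(T)^d$. This gives the lower bound.

For an arbitrary sequence, take open cubes $Q\Subset Q'\Subset\Omega$ and a cutoff $\zeta\in C_c^\infty(Q')$ with $0\le\zeta\le1$ and $\zeta=1$ near $\bar Q$. The field $\zeta u^n_t$ vanishes on $\partial Q'$ and has Lipschitz constant at most $1+\delta_n\Lip(\zeta)$. For large $n$ its flow agrees on $Q$ with that of $u^n$. Theorem \ref{thm:main}, applied to a dilate of $Q'$ as a domain of type (b), gives
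\[
\limsup_{n\to\infty}\int_Q\frac{dx}{J^n_T}\le v_2(T)^d\,|Q'| .
\]
Letting $Q'$ shrink to $Q$, we see that every weak-$*$ limit point of $1/J^n_T$ is at most $v_2(T)^d$ almost everywhere. Since $p^2\in L^1$, the upper bound follows from \eqref{eq:defect}.
\end{proof}

This has a consequence for numerical analysis. The convergence proof in \cite{GY} assumes a bound on $\|\nabla\rho_t\|_\infty$ that is uniform over admissible controls (Assumption 4.1 there). Such a bound cannot hold on the whole class \eqref{eq:constraint} for any density $p\in L^2$. Along the fields of Lemma \ref{lem:local} it would force $\rho_T^n\to p$ locally uniformly, whereas for $\zeta\in C_c(\Omega)$
\[
\int\zeta\,(\rho^n_T)^2\,dx=\int\zeta(X^n_T)\frac{p^2}{J^n_T}\,dx\to v_2(MT)^d\int\zeta p^2\,dx ,
\]
and $v_2(MT)>1$. The assumption should therefore be read as a further restriction on the controls, such as a bound on their higher derivatives.

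The same fields show that a quadratic running cost need not lower the value at all.

\begin{example}
On the cube with $p\equiv1$, consider \eqref{eq:problem} with
\[
R(\rho,w)=-\frac\gamma2\int_\Omega|w|^2\rho\,dx,\qquad G(\rho)=\|\rho\|_2^2,\qquad\gamma\ge0 .
\]
By Theorem \ref{thm:main} and Lemma \ref{lem:local}, the supremum of the total reward is $v_2(MT)^d$ for every $\gamma$. For $\gamma=0$ it is attained by \eqref{eq:tent}, which gives a test problem with a known solution in every dimension. For $\gamma>0$ no optimal control exists. An optimizer would need zero running cost, and its total reward would then be $1$.
\end{example}

\section{Conclusion}

We have found the largest $L^q$ norms and entropy that Lipschitz controls can produce from the uniform density on a convex polytope, on the torus, or in a container with no slip. In each case the $d$-dimensional value is that of $d$ independent one-dimensional problems. The same method gives an explicit value functional for monotone product densities, sharp estimates for general densities, asymptotic gathering times, and the $L^2$ reach of vanishing controls.

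Two questions remain open. For $d\ge2$ we have not shown that the tent field maximizes $\int F(\rho_T)\,dx$ for every convex $F$; Theorem \ref{thm:div} is the infinitesimal form of that statement. We also do not know the exact value when slip is allowed along a curved boundary, where Example \ref{ex:curved} shows that it depends on the domain.

\end{document}
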